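\documentclass[reqno,11pt]{amsart}
\numberwithin{equation}{section}
\usepackage{amsmath,amssymb}

\newcommand{\mA}{\mathbb{A}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The $\nu$-metric over $H^\infty$]{The $\nu$-metric over $H^\infty$:
counterexamples, a correction, and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sasane extended Vinnicombe's $\nu$-metric to the stabilizable plants over
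$H^\infty$ by imposing a winding number condition on an annulus. We show
that his main theorem is false as stated: the triangle inequality fails
for three stable scalar plants, and the robust stability inequality fails
for a pair of plants with several outputs. Both assertions hold, for
plants of every size, if the coprime factors are normalized at each point
of the annulus rather than on the unit circle. We deduce them together
from one elementary inequality for angles. As the annulus shrinks to the
circle, the corrected metric recovers the known $\nu$-metrics for plants
with normalized coprime factors in the disk algebra or in $QA$.
\end{abstract}

\maketitle

\section{Introduction}

Let $H^\infty$ be the algebra of bounded holomorphic functions on the unit
disk. A {\em plant} $P$ and a {\em controller} $C$ are matrices, of sizes
$p\times m$ and $m\times p$, over the field of fractions of $H^\infty$.
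The {\em stabilization problem} asks for a $C$ such that
$$
H(P,C):=\begin{bmatrix}P\\ I\end{bmatrix}(I-CP)^{-1}
\begin{bmatrix}-C& I\end{bmatrix}
$$
exists and has its entries in $H^\infty$. The {\em stability margin}
$\mu_{P,C}$ is then $\|H(P,C)\|_\infty^{-1}$; it is $0$ if $C$ does not
stabilize $P$. For {\em robust stabilization}, a controller designed for
a model $P_0$ must also work for nearby plants. One therefore wants a
computable function $d$ such that
\begin{enumerate}
\item[(M)] $d$ is a metric on the stabilizable $p\times m$ plants, and
\item[(R)] $\mu_{P,C}\geq \mu_{P_0,C}-d(P_0,P)$ for all stabilizable
$P_0$, $P$ and $C$.
\end{enumerate}

For rational plants this is achieved by the $\nu$-metric of Vinnicombe
\cite{Vin}. Ball and Sasane \cite{BalSas} carried his construction over
to rings embedded in a Banach algebra $S$ with an index, subject to
axioms (A1)--(A4), and in \cite{BalSas2} they treated the subalgebra $QA$
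of $H^\infty$. For $H^\infty$ itself, Sasane \cite{Sas} took $S$ to be the
bounded continuous functions on the annulus $\rho<|z|<1$. This gives
functions $d_\nu^\rho$ and their limit $d_\nu^\infty$ as $\rho\nearrow1$;
the latter was reformulated in \cite{FreSas}. The main result of
\cite{Sas} (Corollary~3.14 and Theorem~3.15 there) asserts (M) and (R)
for these functions.

That statement cannot be proved, because it is false. With
$s=(1+z)/(1-z)$, the plants
$$
2e^{-s}-1,\qquad 2e^{-s},\qquad 2e^{-s}+1
$$
violate the triangle inequality for every $d_\nu^\rho$ and for
$d_\nu^\infty$. Property (R) fails too, for plants with several outputs.
The axioms do hold, but the theory in \cite{BalSas} also uses the
normalization $G^*G=I$ of the coprime factors as an identity in $S$. The
factors in \cite{Sas} satisfy it only on the unit circle.

In this article we keep the plants and the winding number condition of
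\cite{Sas}, and normalize the factors pointwise on the annulus. For the
resulting functions $\delta^\rho$ and $\delta^\infty$ we prove (M) and
(R) for all $p$ and $m$. The proof uses only singular values, winding
numbers, the argument principle and the maximum principle. It rests on an
angle $\Theta$, with the winding number condition built in, for which
$$
\text{distance}=\sin\Theta,\qquad \text{stability margin}=\cos\Theta.
$$
Thus (M) and (R) are two instances of one triangle inequality, which is
proved by one homotopy. No Banach algebra theory is needed, and no
result of \cite{BalSas} or \cite{Sas} is used.

The closest earlier work is Sasane's refined chordal distance
\cite{Sas2}. For $p=m=1$ it is our $\delta^\infty$, and (M) and (R) are
proved for it there by two separate computations. That paper does not
treat matrix plants. The matrix splitting in Lemma~\ref{lem_angle} goes
back to \cite{Vin}; in \cite[\S\S3--4]{BalSas} it is used separately for
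two cases of the triangle inequality and again for robustness. Pointwise
gaps between plants are studied by Qiu and Davison \cite{QiuDav}, and the
pointwise angle between plant and controller by Schumacher \cite{Sch}.
Our contributions are the single argument, the corrected theorem for
matrix plants, and the counterexamples, which we have not found in the
literature.

The article is arranged as follows.
\begin{enumerate}
\item Section~\ref{sec_recap} fixes the notation and defines the original
and the corrected distances.
\item Section~\ref{sec_main} proves (M) and (R) for the corrected
distances, and shows that $\delta^\infty$ extends the $\nu$-metrics for
the disk algebra and for $QA$.
\item Section~\ref{sec_examples} gives the counterexamples. It also shows
that, for scalar plants, no other index condition can repair the original
formula, if the metric is to be continuous in the coprime factors.
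\end{enumerate}

\section{Recap of the setup}\label{sec_recap}

Let $\mD$ be the open unit disk, $\mT$ the unit circle, and
$\mA_\rho:=\{\rho<|z|<1\}$ for $0<\rho<1$. We write $\|M\|$ and
$\smin(M)$ for the largest and smallest singular values of a matrix $M$.
Adjoints and products of matrix functions are taken pointwise, as in
\cite{Sas}. For a matrix $M$ over $H^\infty$, the maximum principle gives
\begin{equation}\label{eq_max}
\|M\|_\infty:=\sup_{\mD}\|M\|=\sup_{\mA_\rho}\|M\|
=\operatorname*{ess\,sup}_{\mT}\|M\|.
\end{equation}

\subsection{Winding numbers}
If $f$ is continuous and zero-free on $\mA_\rho$, let $W(f)$ be its
winding number along $|z|=r$. By homotopy invariance this does not depend
on $r\in(\rho,1)$. We call $f$ {\em admissible} if it is also bounded and
bounded away from $0$, and $W(f)=0$. Products, reciprocals and conjugates
of admissible functions are admissible. So is every positive continuous
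function that is bounded and bounded away from $0$.

\begin{lemma}\label{lem_nyquist}
A square matrix $M$ over $H^\infty$ is invertible over $H^\infty$ if and
only if $\det M$ is admissible.
\end{lemma}

\begin{proof}
Let $f=\det M$. By Cramer's rule, $M$ is invertible exactly when
$1/f\in H^\infty$. Both conditions require $\inf_{\mA_\rho}|f|>0$. Given
this, $W(f)$ counts the zeros of $f$ in $\mD$, by the argument principle.
If there are none, then $1/f$ is holomorphic in $\mD$ and bounded on
$\mA_\rho$, hence bounded.
\end{proof}

\subsection{Coprime factorizations}
Let $\mS(p,m)$ be the set of $p\times m$ plants that can be written as
$P=ND^{-1}=\wt D^{-1}\wt N$, with factors over $H^\infty$, in such a way
that
$$
G:=\begin{bmatrix}N\\ D\end{bmatrix}
\quad\text{and}\quad
\wt G:=\begin{bmatrix}-\wt D&\wt N\end{bmatrix}
$$
have a left and a right inverse over $H^\infty$, respectively. This is
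precisely the set of stabilizable plants \cite{Ino,Smi}. The factors can
be chosen {\em normalized}, meaning that $G^*G=I$ and $\wt G\wt G^*=I$
almost everywhere on $\mT$ \cite{Mik}, but we assume this only where we
say so. For a controller $C=\wt D_C^{-1}\wt N_C\in\mS(m,p)$ we put
$\wt K:=\begin{bmatrix}-\wt N_C&\wt D_C\end{bmatrix}$.

Any other choice of $G$ has the form $G'=GQ$ with $Q=D^{-1}D'$. Applying
the left inverses of $G$ and $G'$ shows that $Q$ and $Q^{-1}$ are
matrices over $H^\infty$. So the orthogonal projection $\Pi(z)$ onto the
range of $G(z)$ depends only on $P$. By Lemma~\ref{lem_nyquist}, the
following condition on $P_1,P_2\in\mS(p,m)$ is also independent of the
factorizations:
$$
\text{(C)}\qquad \det(G_1^*G_2)\text{ is admissible on }\mA_\rho.
$$

\subsection{The two distances}
For $P_1,P_2\in\mS(p,m)$ define, in $\mD$ and almost everywhere on $\mT$,
\begin{equation}\label{eq_kappa}
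\kappa:=\|(I-\Pi_2)\Pi_1\|
=\big\|(\wt G_2\wt G_2^*)^{-1/2}\,\wt G_2G_1\,(G_1^*G_1)^{-1/2}\big\|.
\end{equation}
The two expressions agree because the kernel of $\wt G_2$ is the range of
$G_2$. If $m=1$, then $\kappa$ is the sine of the angle between the
complex lines spanned by $G_1$ and $G_2$. If also $p=1$, then
\begin{equation}\label{eq_chordal}
\kappa=\frac{|P_1-P_2|}{\sqrt{1+|P_1|^2}\sqrt{1+|P_2|^2}}.
\end{equation}
Put $\gamma(P_1,P_2):=\operatorname*{ess\,sup}_\mT\kappa$. For normalized
factors, \eqref{eq_max} and \eqref{eq_kappa} give
$\gamma(P_1,P_2)=\|\wt G_2G_1\|_\infty$.

\begin{definition}
If (C) holds, set
$$
d_\nu^\rho(P_1,P_2):=\gamma(P_1,P_2),\qquad
\delta^\rho(P_1,P_2):=\sup_{\mA_\rho}\kappa.
$$
Otherwise set both equal to $1$. Both are nonincreasing in $\rho$, and we
denote their limits as $\rho\nearrow1$ by $d_\nu^\infty$ and
$\delta^\infty$.
\end{definition}

Here $d_\nu^\rho$ and $d_\nu^\infty$ are the functions of \cite{Sas}, and
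$\delta^\rho$ and $\delta^\infty$ are the corrected ones.

\begin{remark}
The verification of (A1)--(A4) in \cite[Theorem~3.11]{Sas} is correct.
The bounded continuous functions on $\mA_\rho$ form a commutative
$C^*$-algebra $S$, which contains the integral domain $H^\infty$ by the
identity theorem. The index $W$ is additive, changes sign under
conjugation and is locally constant, because the winding number on a
single circle has these properties. The remaining axiom (A4) is
Lemma~\ref{lem_nyquist}. However, the identity $G^*G=I$ holds in $S$ only
for constant plants: applying $\partial\bar\partial$ to it gives
$\partial G=0$.
\end{remark}

\section{The corrected $\nu$-metric over $H^\infty$}\label{sec_main}

Fix $\rho\in(0,1)$. A {\em frame} is a bounded continuous map
$X:\mA_\rho\to\mC^{(p+m)\times m}$ with $\inf\smin(X)>0$. The holomorphic
matrix $G$ of a plant is a frame, and so is the antiholomorphic matrix
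$\wt K^*$ of a controller.

The matrix $\wh X:=X(X^*X)^{-1/2}$ is at each point an isometry with the
same range as $X$. For frames $X$ and $Y$, the functions $\det(X^*Y)$ and
$\det(\wh X^*\wh Y)$ differ by a positive admissible factor. Also, by
Pythagoras' theorem,
\begin{equation}\label{eq_pyth}
\smin(\wh X^*\wh Y)^2+\|(I-\wh Y\wh Y^*)\wh X\|^2=1.
\end{equation}
Define $\Theta(X,Y)\in[0,\pi/2]$ by
$$
\cos\Theta(X,Y):=
\begin{cases}
\inf_{\mA_\rho}\smin(\wh X^*\wh Y)&\text{if }\det(X^*Y)\text{ is admissible},\\
0&\text{otherwise}.
\end{cases}
$$
Clearly $\Theta(X,Y)=\Theta(Y,X)$ and $\Theta(X,X)=0$.

\begin{lemma}\label{lem_angle}
For all frames $X,Y,Z$ we have $\Theta(X,Z)\leq\Theta(X,Y)+\Theta(Y,Z)$.
\end{lemma}

\begin{proof}
Let $\alpha=\Theta(X,Y)$ and $\beta=\Theta(Y,Z)$. We may assume that
$\alpha+\beta<\pi/2$ and that $X,Y,Z$ are isometries at each point. With
the projection $E:=I-YY^*$, put
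$$
M_t:=(X^*Y)(Y^*Z)+t\,(EX)^*(EZ)\qquad(0\leq t\leq1).
$$
By \eqref{eq_pyth}, $\|EX\|\leq\sin\alpha$ and $\|EZ\|\leq\sin\beta$. So
throughout $\mA_\rho$,
$$
\smin(M_t)\geq\cos\alpha\cos\beta-\sin\alpha\sin\beta
=\cos(\alpha+\beta)>0.
$$
Hence $\det M_t$ is a homotopy that stays bounded away from $0$. As
$\det M_0$ is a product of two admissible functions, $\det M_1$ is
admissible. But $M_1=X^*Z$, and so
$\cos\Theta(X,Z)\geq\cos(\alpha+\beta)$.
\end{proof}

\begin{theorem}\label{thm_main}
For every $\rho\in(0,1)$, $\delta^\rho$ is a metric on $\mS(p,m)$. If
$P_0,P\in\mS(p,m)$ and $C\in\mS(m,p)$, then
\begin{equation}\label{eq_arcsin}
\arcsin\mu_{P,C}\geq\arcsin\mu_{P_0,C}-\arcsin\delta^\rho(P_0,P),
\end{equation}
and consequently $\mu_{P,C}\geq\mu_{P_0,C}-\delta^\rho(P_0,P)$.
\end{theorem}

\begin{proof}
With $L:=\wt K^*$, we claim that
\begin{equation}\label{eq_sincos}
\delta^\rho(P_1,P_2)=\sin\Theta(G_1,G_2),\qquad
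\mu_{P,C}=\cos\Theta(L,G).
\end{equation}
The first formula is \eqref{eq_pyth}. For the second, note that
$\wt KG=\wt D_C(I-CP)D$, which gives $H(P,C)=G(\wt KG)^{-1}\wt K$. Since
$G$ is left invertible and $\wt K$ is right invertible, $C$ stabilizes
$P$ exactly when $\wt KG$ is invertible over $H^\infty$. By
Lemma~\ref{lem_nyquist}, this means that $\det(L^*G)$ is admissible. If
it is not, both sides of the formula are $0$. If it is, then
$H(P,C)=\wh G(\wh L^*\wh G)^{-1}\wh L^*$ has norm $1/\smin(\wh L^*\wh G)$
at each point of $\mA_\rho$, and \eqref{eq_max} proves the formula.

Now apply Lemma~\ref{lem_angle} to three plants, and then to the frames
$L,G_0,G$. By \eqref{eq_sincos}, this gives the triangle inequality for
$\arcsin\delta^\rho$, and then \eqref{eq_arcsin}. The arcsines can be
dropped from both, because $x\mapsto\sin(\min\{x,\pi/2\})$ is
nondecreasing and concave on $[0,\infty)$ and vanishes at $0$, and hence
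is subadditive.

Symmetry and $\delta^\rho(P,P)=0$ follow from \eqref{eq_sincos}. Finally,
the identity $\wt G_2G_1=\wt G_2(I-\Pi_2)\Pi_1G_1$ and \eqref{eq_max}
give
\begin{equation}\label{eq_definite}
\|\wt D_2(P_2-P_1)D_1\|_\infty=\|\wt G_2G_1\|_\infty
\leq\|\wt G_2\|_\infty\|G_1\|_\infty\,\delta^\rho(P_1,P_2).
\end{equation}
So $\delta^\rho(P_1,P_2)=0$ forces $P_1=P_2$.
\end{proof}

\subsection{Removing the parameter $\rho$}

\begin{corollary}
Theorem~\ref{thm_main} holds with $\delta^\infty$ in place of
$\delta^\rho$.
\end{corollary}

\begin{proof}
Let $\rho\nearrow1$ in each relation above, including
\eqref{eq_definite}.
\end{proof}

\subsection{$\delta^\infty$ extends the $\nu$-metrics for the disk algebra
and for $QA$}

Let $A(\mD)$ be the disk algebra, $QC$ the $C^*$-algebra
$(H^\infty+C(\mT))\cap\overline{(H^\infty+C(\mT))}$, where the bar denotes
complex conjugation, and $QA:=H^\infty\cap QC$. Suppose that $P_1,P_2$
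have normalized coprime factors over $A(\mD)$ or over $QA$, and let
$\varphi$ be the boundary function of $\det(G_1^*G_2)$. The known
$\nu$-metrics equal $\|\wt G_2G_1\|_\infty$ under the following
conditions, and $1$ otherwise.
\begin{itemize}
\item For $A(\mD)$ \cite{Vin,BalSas}: $\varphi$ has no zeros on $\mT$ and
has winding number $0$.
\item For $QA$ \cite{BalSas2}: $\varphi$ is invertible in $QC$, and the
Toeplitz operator $T_\varphi$ has Fredholm index $0$.
\end{itemize}
As in \cite{Sas}, the comparison uses two classical facts about the
Poisson extension $\calP f$ of $f\in H^\infty+C(\mT)$; see
\cite[Chapter~6, Corollary~7.34 and Theorem~7.36]{Dou}.
\begin{enumerate}
\item[(a)] If also $g\in H^\infty+C(\mT)$, then
$\calP(fg)-\calP f\cdot\calP g\to0$ uniformly as $|z|\to1$.
\item[(b)] $T_f$ is Fredholm if and only if $f$ is invertible in
$H^\infty+C(\mT)$, and if and only if $\calP f$ is bounded away from $0$
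on some $\mA_\rho$. Its index is then $-W(\calP f)$.
\end{enumerate}

\begin{theorem}
If $P_1,P_2$ have normalized coprime factors over $A(\mD)$, or over $QA$,
then $\delta^\infty(P_1,P_2)=d_\nu^\infty(P_1,P_2)$, and this is their
distance in the corresponding $\nu$-metric above.
\end{theorem}

\begin{proof}
The entries of the factors and their conjugates lie in $QC$. So by (a),
uniformly as $|z|\to1$,
$$
G_1^*G_1\to I,\qquad \wt G_2\wt G_2^*\to I,\qquad
\det(G_1^*G_2)-\calP\varphi\to0.
$$
The first two limits, with \eqref{eq_max} and \eqref{eq_kappa}, give
$\sup_{\mA_\rho}\kappa\to\|\wt G_2G_1\|_\infty$ as $\rho\nearrow1$. By the
third, (C) holds for $\rho$ near $1$ exactly when $\calP\varphi$ is
admissible on some annulus. For $A(\mD)$ this is the stated condition,
since $\calP\varphi$ is continuous up to $\mT$. For $QA$ it is the stated
condition by (b), since an element of $QC$ that is invertible in
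$L^\infty(\mT)$ is invertible in $QC$.
\end{proof}

\section{Counterexamples}\label{sec_examples}

Throughout, $s:=(1+z)/(1-z)$, so that $\re s=(1-|z|^2)/|1-z|^2$. We use
the fact that (C) and $\gamma$ can be computed from any coprime
factorizations. For a plant $P$ with entries in $H^\infty$ we take $N=P$
and $D=I$.

\subsection{Failure of the triangle inequality}

\begin{proposition}
Let $u:=2e^{-s}$ and $P_k:=u+k$ for $k=-1,0,1$. If $d$ is $d_\nu^\infty$
or any $d_\nu^\rho$, then
$$
d(P_1,P_0)+d(P_0,P_{-1})\leq 2/\sqrt{10}<1=d(P_1,P_{-1}).
$$
\end{proposition}

\begin{proof}
The function $G_0^*G_{\pm1}=1+|u|^2\pm\bar u$ has real part at least
$3/4$ in $\mD$, so it is admissible on every annulus. On
$\mT\setminus\{1\}$ we have $|u|=2$ and $|u\pm1|\geq1$. Thus
\eqref{eq_chordal} gives $d(P_0,P_{\pm1})\leq1/\sqrt{10}$. On the other
hand,
\begin{equation}\label{eq_antipodal}
G_1^*G_{-1}=1+(\bar u+1)(u-1)=|u|^2+u-\bar u
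\end{equation}
tends to $0$ as $z\to1$ along the radius. So (C) fails for this pair on
every annulus.
\end{proof}

\subsection{Failure of the robust stability inequality}

The function in \eqref{eq_antipodal} has nonnegative real part. We use
this to hide an unstable pole from (C).

\begin{proposition}
There are $p\geq1$ and $P_0,P\in\mS(p,1)$ such that, if $d$ is
$d_\nu^\infty$ or any $d_\nu^\rho$, then
$$
d(P_0,P)<1/8,\qquad \mu_{P_0,0}>1/7,\qquad \mu_{P,0}=0.
$$
\end{proposition}

\begin{proof}
Let $\psi_0:=(z-1)/(1-\bar z)=-e^{2i\arg(1-z)}$. Then $|\psi_0|=1$ and
\begin{equation}\label{eq_psi}
|\psi_0-z|=\frac{1-|z|^2}{|1-z|}\leq2\re s.
\end{equation}
The function $h:=(1-z)^{-i/2}\in H^\infty$ satisfies
$|h|^2=e^{\arg(1-z)}$. Approximating $-e^{2i\log t}$ by a polynomial on
$[e^{-\pi/2},e^{\pi/2}]$, we obtain $\psi=\sum_{j=0}^n c_j|h|^{2j}$ with
$|\psi-\psi_0|\leq1/4$ in $\mD$. Thus $\psi=x^*y$ for the columns
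$x=(h^j)_{j}$ and $y=(c_jh^j)_{j}$ over $H^\infty$. In particular
$y(0)\neq0$. For $\eta,T>0$ put
$$
u:=5e^{-Ts},\qquad
P_0:=\begin{bmatrix}u+1\\ \eta x\end{bmatrix},\qquad
P:=\begin{bmatrix}u-1\\ \eta y/z\end{bmatrix}.
$$
The plant $P$ has a pole at $0$, so $\mu_{P,0}=0$. Write $P=v/z+R$, with
$v\neq0$ constant and $R$ over $H^\infty$, and let $w:=v^*/\|v\|^2$. Then
$N=zP$, $D=z$ and $\wt D=I-vw+z\,vw$, $\wt N=v+\wt DR$ are coprime
factors of $P$, because
$$
w(N-RD)=1,\qquad \wt Nw+\wt D(I-vw-Rw)=I.
$$

We first choose $\eta$. If $\eta$ were $0$, we would have
$\gamma(P_0,P)\leq2/17$ by \eqref{eq_chordal}, and
$\mu_{P_0,0}=(1+\|P_0\|_\infty^2)^{-1/2}\geq1/\sqrt{37}$. On $\mT$, the
vectors $G_0$ and $G/z$ have length at least $1$, and they differ from
their values for $\eta=0$ by at most
$\eta\max\{\|x\|_\infty,\|y\|_\infty\}$. So we can fix $\eta>0$ such that
$\gamma(P_0,P)<1/8$ and $\mu_{P_0,0}>1/7$ for all $T$.

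Next choose $T$ so large that $|u|^2+2|u|\leq\eta^2/2$ wherever
$\re s\geq1/8$. We have
$$
F:=G_0^*G=z\,(|u|^2+u-\bar u)+\eta^2\psi.
$$
Where $\re s\geq1/8$, the bound $|\psi|\geq3/4$ gives $|F|\geq\eta^2/4$.
Where $\re s<1/8$, \eqref{eq_psi} gives $|z|\geq3/4$ and
$|\psi-z|\leq1/2$. Hence $\re(\psi/z)\geq1/3$ there, and
$$
|F|\geq|z|\re(F/z)\geq\eta^2/4.
$$
So $F$ is bounded away from $0$ in the whole disk, which implies
$W(F)=0$. Thus (C) holds for every $\rho$, and $d(P_0,P)=\gamma(P_0,P)$.
\end{proof}

This example has several outputs. We do not decide whether the original
functions satisfy (R) when $p=m=1$.

\subsection{Changing the index condition does not help}

One might hope to keep the value $\gamma$ and replace (C) by some other
condition. The obstruction is that an inner function $B$ can be joined to
$zB$ by a norm continuous path of inner functions. This phenomenon is due
to Nestoridis \cite{Nes}; we use an elementary instance of it.

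\begin{proposition}
No metric $d$ on $\mS(1,1)$ satisfies {\em (R)} together with both of the
following:
\begin{enumerate}
\item $d(P_1,P_2)\in\{\gamma(P_1,P_2),1\}$ for all $P_1,P_2$;
\item $t\mapsto N_t/D_t$ is continuous for $d$ whenever $(N_t,D_t)$ is a
norm continuous path of coprime pairs in $H^\infty$ with $D_t\neq0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $d$ is such a metric. For $0\leq t\leq1$ put
$$
B_t:=e^{i\pi t}\prod_{k\geq1}\frac{2^{k-t}-s}{2^{k-t}+s},\qquad
D_t:=1-t+t\Big(z+\frac12\Big).
$$
Each $B_t$ is a Blaschke product with its zeros in $[0,1)$, and
$B_1=zB_0$. At $s=i\omega$, writing $x_k=2^{t-k}|\omega|$, we have
$$
|\partial_t\arg B_t|\leq\pi+2\log2\sum_{k\geq1}\frac{x_k}{1+x_k^2}
\leq\pi+8\log2.
$$
So $t\mapsto B_t$ is norm continuous. The pair $(B_1,D_t)$ is coprime.
Indeed, either $D_t$ is invertible in $H^\infty$, or its zero $a$ lies in
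$[-1,-1/2]$. In the second case $B_1$ is holomorphic and nonzero near
$a$, and $D_t$ divides $B_1-B_1(a)$.

Follow first the path $4B_t$ and then the path $4B_1/D_t$. This joins
$P_0:=4B_0$ to $P:=4zB_0/(z+\frac12)$. For each plant $Q$ on the way,
\eqref{eq_chordal} gives
$$
\gamma(P_0,Q)\leq\|1/P_0-1/Q\|_{L^\infty(\mT)}\leq\tfrac14+\tfrac38<1.
$$
By (1) and (2), $d(P_0,Q)$ varies continuously, starts at $0$ and omits
the interval $(5/8,1)$. So it never equals $1$, and
$$
d(P_0,P)=\gamma(P_0,P)\leq\|1/P_0-1/P\|_{L^\infty(\mT)}
=\tfrac18<\tfrac1{\sqrt{17}}=\mu_{P_0,0}.
$$
But $P$ has a pole at $-1/2$, so $\mu_{P,0}=0$. This contradicts (R).
\end{proof}

The metrics $\delta^\rho$ and $\delta^\infty$ satisfy (R), and they
satisfy (2) because $\wh G_t^*\wh G_{t'}\to1$ uniformly as $t'\to t$. They
give up only (1), which by the proposition cannot be kept along with the
other requirements.

\end{document}
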